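# On the Cost of Agreement under Multi-Agent Partial Observability: Hidden Paths, Tight Rounds, and Tight Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a Dec-POMDP infer different global states from their different histories. Recent work reconciles them by passing the outputs of local diffusion models from agent to agent. We determine the cost of such reconciliation in high dimension, over all protocols. Aaronson showed that two Bayesians can agree within $\varepsilon$ on one bounded variable using $O(1/\varepsilon^2)$ bits, and asked whether any instance needs that many. The lower bounds valid for all protocols have been logarithmic in $1/\varepsilon$. We prove that agreeing on $d$ bounded variables costs $\Theta(d/\varepsilon^2)$ bits once $d\ge C\varepsilon^{-4}\log(1/\varepsilon)$, so Aaronson's rate is optimal per variable. This holds even when the histories are independent and jointly determine the state. We also prove that agreement takes $\Theta(1/\varepsilon^2)$ rounds for high-dimensional state estimates, and $\Theta(\varepsilon^{-2}\log n)$ rounds for beliefs over $n\ge\varepsilon^{-10}$ states, even with exponentially long messages. The case of a single variable is not settled here.

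## 1 Introduction

Under partial observability (PO), each agent holds its own picture of the world, and acting together requires bringing these pictures into line. In a decentralized POMDP (Dec-POMDP), the histories can be far larger than the state features that matter. Agents would therefore like to agree on the state without exchanging their histories.

Wang, Dong, Jiang, Parkes and Tambe [16] approach this with diffusion models. Each agent has a denoiser conditioned on its history, and *composite diffusion* passes a state-sized vector through these denoisers in turn. They analyze the limit of this process and raise the trade-off between communication and accuracy. This leaves a question that does not depend on the architecture: **how many passes, and how many bits, does any method need?**

The same question is basic in the theory of Bayesian agreement. Aaronson [1] proved that $O(1/\varepsilon^2)$ bits suffice to agree within $\varepsilon$ on the expectation of a $[0,1]$-valued variable. He gave an $\Omega(\log(1/\varepsilon))$ lower bound and asked whether $\Omega(1/\varepsilon)$ or $\Omega(1/\varepsilon^2)$ bits are ever necessary. The difficulty is that agreement is not the computation of a fixed function. A protocol may withhold information, add noise, or arrange for differences to cancel.

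Our main contribution is the tight answer for many variables. For $s\in[0,1]^d$, agreement within $\varepsilon$ in root mean square requires
$$\Omega\Big(d\cdot\min\big\{\varepsilon^{-2},\sqrt{d/\log d}\big\}\Big)$$
bits, and $O(d/\varepsilon^2)$ bits always suffice. In high dimension, a conversation thus costs as much as $1/\varepsilon^2$ state-sized messages.

Our second contribution shows that these messages cannot be merged into a few long ones. We give tight round bounds for state estimates and for full beliefs. The bound for beliefs also holds with helper agents and private channels, so it covers the communication pattern of composite diffusion.

**Related Works.** Diffusion models for state inference in Dec-POMDPs are developed in [16, 18, 19]. Aumann [2] and Geanakoplos and Polemarchakis [5] founded the theory of agreement. Quantitative upper bounds appear in [1, 3, 4, 6], and ours adapt their potential arguments. Aaronson [1] constructed a walk whose steps unlock one another. It is slow for the protocol that exchanges expectations, but he showed that another protocol handles it in two messages. Nayebi [8] proves lower bounds for many tasks and agents, logarithmic in $1/\varepsilon$ per task. To our knowledge, ours are the first lower bounds for agreement that are polynomial in $1/\varepsilon$ per variable and valid for all protocols.

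Our instances combine Aaronson's idea of a walk with pointer jumping [9]. We also use round elimination [7, 11], Maurey's sampling argument [10], and a subsampling step in the spirit of soft covering [17]. The new part is the proof that approximate agreement forces the agents to find the pointers.

## 2 Conversations in Dec-POMDPs

Fix a Dec-POMDP, a joint policy and a time step. They induce a joint law of two histories $\tau_1,\tau_2$ and of the state feature $s$ to be inferred. Both agents know this law, which has finite support. Every such law arises in this way: let the global state be $(s,\tau_1,\tau_2)$ and show $\tau_j$ to agent $j$. The instance is *collectively observable* if $(\tau_1,\tau_2)$ determines $s$.

**Definition 1 [Protocol].** The agents send bits one at a time. The earlier bits and the public coins determine who speaks next and when to stop. Each bit may also depend on the speaker's history and private coins. The *length* is the maximum number of bits. The number of *rounds* is the maximum number of runs of bits from one speaker. The *view* $\mathcal V_j$ of agent $j$ consists of $\tau_j$, its private coins, the public coins and the transcript.

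**Definition 2 [Agreement].** For $s\in[0,1]^d$, a protocol reaches *$(\varepsilon,\delta)$-agreement on the state* if
$$\Pr\Big[\big\|\mathbb E[s\mid\mathcal V_1]-\mathbb E[s\mid\mathcal V_2]\big\|\le\varepsilon\sqrt d\Big]\ge1-\delta ,$$
where the norm is Euclidean. For $s\in[n]$, it reaches *$(\varepsilon,\delta)$-agreement on the belief* if the two posterior laws of $s$ are within total variation (TV) distance $\varepsilon$ with probability at least $1-\delta$.

For $d=1$, the first notion is Aaronson's. Agreement within $\varepsilon$ in all coordinates implies it, so our lower bounds cover that requirement too.

Both notions can be read off the optimal denoiser $y\mapsto\mathbb E[s\mid\mathcal V_j,\ s+\sigma z=y]$, where $z$ is standard Gaussian. Its limit as $\sigma\to\infty$ is the state estimate. The excess loss of a mismatched denoiser, integrated over the signal-to-noise ratio, is twice the relative entropy between the beliefs [13].

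The following baseline is proved in Appx. A.1.

**Theorem 1 [Upper Bounds].** *For every instance and all $\varepsilon,\delta\in(0,1)$:*

1. *$O(\delta^{-2}\varepsilon^{-2})$ messages of at most $4d$ bits reach $(\varepsilon,\delta)$-agreement on the state.*
2. *$O(\delta^{-2}\varepsilon^{-2}\log n)$ messages of at most $n+1$ bits reach $(\varepsilon,\delta)$-agreement on the belief.*

## 3 States Behind Hidden Paths

### 3.1 Example

A target passes through a sequence of junctions. Agent 1 knows which exit it would take at every junction of even depth. Agent 2 knows the same at odd depth. Initially only agent 1 knows the first turn. Once it reveals that turn, only agent 2 knows the second. Settling one disagreement creates the next. If junctions have many exits, an agent cannot afford to announce its future turns in advance.

**Definition 3 [Hidden Path].** Take the $M$-ary tree of depth $T$, with words over $[M]$ as nodes. Each internal node $w$ has an independent uniform *entry* $\xi_w\in[M]$. The history $\tau_1$ lists the entries at even depth, and $\tau_2$ those at odd depth. The *path* is given by
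$$W_0=\varnothing,\qquad Z_t=\xi_{W_{t-1}},\qquad W_t=W_{t-1}Z_t .$$
Let $\nu_j$ be the posterior law of the leaf $W_T$ given $\mathcal V_j$, and let $\nu_j(w)$ be the mass of the leaves below $w$. Put
$$a_t=\nu_1(W_t),\qquad b_t=\nu_2(W_t).$$

Thus $a_t$ and $b_t$ are the probabilities that the agents assign to the true first $t$ turns.

### 3.2 Agreement Reveals the Path

The next three lemmas are proved in Appx. A.2. The first is the classical hardness of pointer jumping.

**Lemma 1 [Slow Discovery].** *For a protocol of length $k$,*
$$\mathbb E\,a_T\le 2^kM^{-\lfloor T/2\rfloor}.$$
*If it has $R$ rounds and $T\ge2R+2$, then also*
$$\mathbb E\,a_T\le 1/M+R\sqrt{k/M}.$$

A protocol might try to let both agents' confidence fade slowly along the path, so that neither is ever far ahead. The other two lemmas rule this out.

**Lemma 2 [No Gradual Fading].** *For every $\eta>0$,*
$$\Pr\big[\max_t|a_t-b_t|\le\eta\big]\le4\eta+\frac{\mathbb E\,a_T}{4\eta}.$$

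Lemmas 1 and 2 remain true if each $\mathcal V_j$ is replaced by any part of it that includes $\tau_j$.

Call the path *tracked* if, for every $1\le t\le T$ with $a_{t-1},b_{t-1}\ge0.53$, both agents give probability greater than $1/2$ to the true value of $Z_t$.

**Lemma 3 [Tracking].** $\Pr[\text{the path is tracked}]\le0.73+2\,\mathbb E\,a_T$.

### 3.3 Tight Round Bounds

We now choose states from which the agents' beliefs about the path can be read. Throughout, $c,C,\varepsilon_0,d_0$ are positive absolute constants.

**Theorem 2 [Rounds for Beliefs].** *Let $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-10}$. There is an instance with $n$ states and independent histories on which every protocol of length at most $2^{n^{1/4}}$ needs at least $c\,\varepsilon^{-2}\log n$ rounds to reach $(\varepsilon,1/2)$-agreement on the belief. This remains true if each agent conditions on only a part of its view that includes its history.*

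**Theorem 3 [Rounds for States].** *For all $d,k\ge1$ and $\varepsilon>0$, there is a collectively observable instance with independent histories and $s\in\{0,1\}^d$ with the following property. If a protocol of length at most $k$ reaches $(\varepsilon,1/4)$-agreement on the state in $R$ rounds, then*
$$R+2\ge c\min\{\varepsilon^{-2},\ d/\log(2kd)\}.$$

Both are proved in Appx. A.3. Theorem 2 matches Theorem 1. So does Theorem 3 whenever $\log(2kd)\le\varepsilon^2d$.

**Finding 1.** For fixed $\varepsilon$ and large $d$, even $2^{\Omega(\varepsilon^2d)}$ bits of bandwidth reduce the worst-case number of rounds by only a constant factor.

## 4 Reused Coordinates

### 4.1 Example

The instance in Theorem 3 gives each turn its own block of coordinates, so the whole path can be described in $d$ bits. To force $d/\varepsilon^2$ bits, each turn must carry $\Omega(d)$ bits, and different turns must share coordinates.

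Sharing allows cancellation. Suppose that turns are $\pm1$, and consider the feature $Z_1+Z_2$. With probability $1/4$, agent 2 can announce that its entries satisfy $Z_2=-Z_1$ for both values of $Z_1$. The agents then agree exactly, although agent 2 does not know the first turn. In a deep tree, they could also explore many branches and try to average away the differences between them.

### 4.2 Tight Bit Bound

Our main theorem shows that, in high dimension, no such strategy saves more than a constant factor.

**Theorem 4 [Bits for States].** *Let $\varepsilon\le\varepsilon_0$ and $d\ge d_0$. There is a collectively observable instance with independent histories and $s\in[0,1]^d$ on which every protocol reaching $(\varepsilon,1/4)$-agreement on the state has length at least*
$$c\,d\min\big\{\varepsilon^{-2},\sqrt{d/\log d}\big\}.$$
*In particular, for $d\ge C\varepsilon^{-4}\log(1/\varepsilon)$, the worst-case cost of agreement is $\Theta(d/\varepsilon^2)$ bits.*

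The proof is in Appx. A.4. The state is the endpoint of a walk whose steps are nearly orthogonal codewords. The argument has three parts.

1. At every moment, the transcript singles out only polynomially many nodes. A few levels below them, the true path is still almost uniform.
2. Only a limited set of codewords can correlate with a short vector formed by averaging over these nodes.
3. Once a codeword enters this set, the unexplored part of the path is almost orthogonal to it.

We examine each codeword just before it enters the set. At that moment, neither the explored nor the unexplored steps can cancel it. Agreement on the sum therefore forces the path to be tracked, and Lemmas 1 and 3 apply.

## 5 Consequences for Composite Diffusion

Composite diffusion sends messages around a ring of agents. Call one full circuit a *sweep*.

**Corollary 1 [Sweeps].** *Place the two agents of Theorem 2 on a ring with any number of helpers who observe nothing. Links may be private, and they carry at most $2^{n^{1/4}}$ bits in total. Then $(\varepsilon,1/2)$-agreement on the belief needs $\Omega(\varepsilon^{-2}\log n)$ sweeps.*

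Polynomially many rounds are needed even for a scalar state, if the agents must agree on its distribution.

**Corollary 2 [Scalar States].** *There are instances with $s\in[0,1]$ on which protocols of length polynomial in $1/\varepsilon$ need $\Omega(\varepsilon^{-2/11})$ rounds to bring the two posteriors within Wasserstein-1 distance $\varepsilon$ with probability $1/2$.*

Both are proved in Appx. A.5.

**Finding 2.** Small approximation errors do not evade these bounds. Suppose that two learned estimates are within $\varepsilon\sqrt d/2$ of each other with probability $0.9$. Suppose also that each is within $\varepsilon\sqrt d/4$ of its agent's posterior mean with probability $0.95$. By the triangle inequality, the posterior means reach $(\varepsilon,1/4)$-agreement, so Theorems 3 and 4 apply.

## 6 Closing Remarks

For high-dimensional states, exchanging $\Theta(1/\varepsilon^2)$ messages of $\Theta(d)$ bits is worst-case optimal in both bits and rounds. A faster guarantee for composite diffusion, or for any other method of reconciling posteriors, needs more structure than collective observability and independent histories.

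Our lower bounds for state estimates need the dimension to grow polynomially with $1/\varepsilon$. They give nothing new for the mean of one variable, which is the case Aaronson originally posed, or for any fixed dimension. We also do not know whether the threshold $\varepsilon^{-4}\log(1/\varepsilon)$ in Theorem 4 can be lowered.

## A Mathematical Derivations

In all lower bounds we fix the public coins by averaging, and regard private coins as part of each agent's input. We use the *rectangle property*: independent inputs remain independent given any prefix of the transcript.

### A.1 Upper Bounds

**Proof of Theorem 1.** Replace $s$ by $s/\sqrt d$, so that $\|s\|\le1$. Fix a $1/2$-net of the unit sphere with at most $5^d$ points. Let $m$ be the mean of $s$ given the current transcript, and let $r_j$ be agent $j$'s current estimate. Call agent $j$ *far* if $\|r_j-m\|>\varepsilon/2$.

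If each agent is far with probability at most $\delta/4$ given the transcript, stop. Otherwise an agent violating this condition says whether it is far. If it is, it also sends a net point $u$ with $\langle r_j-m,u\rangle>\varepsilon/4$.

The new public mean is the conditional average of $r_j$. After a message containing $u$, it has therefore moved by more than $\varepsilon/4$. So each step has expected squared increment at least $\delta\varepsilon^2/64$. The public means form a martingale in the unit ball, and hence the expected number of steps is at most $64/(\delta\varepsilon^2)$.

Cut the protocol off after $\lceil128/(\delta^2\varepsilon^2)\rceil$ steps. The cutoff occurs with probability at most $\delta/2$. At a normal stop, disagreement has probability at most $\delta/2$.

For beliefs, replace $m$ by the public posterior and the norm by TV distance. A far agent sends the set of states to which it gives more mass than the public posterior does. The public posterior then moves by more than $\varepsilon/2$ in TV. By Pinsker's inequality, each step lowers its expected entropy by at least $\delta\varepsilon^2/8$. The initial entropy is at most $\ln n$, and we cut off in the same way. ∎

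### A.2 Hidden Paths

Write $\xi^j_{\ge w}$ for agent $j$'s entries in the subtree rooted at $w$.

**Proof of Lemma 1.** We have
$$\mathbb E\,a_T=\mathbb E\sum_z\nu_1(z)^2\le\mathbb E\max_z\nu_1(z).$$
So it suffices to bound the probability that agent 1 guesses the leaf from its full view. This also covers partial views.

Given agent 1's input, the leaf is uniform on $M^{\lfloor T/2\rfloor}$ values, while the guess takes at most $2^k$ values. This proves the first bound.

Let $v(T,R)$ be the best guessing probability with length at most $k$ and at most $R$ rounds. Then $v(T,0)\le1/M$ for $T\ge2$. For the second bound, it suffices to show
$$v(T,R)\le v(T-2,R-1)+\sqrt{k/M}.$$

Let agent $j$ send the first message $m$, and let $U$ be its entries at depths $0$ and $1$. Given $U$, the node $W_2$ is uniform among $M$ candidates and is independent of agent $j$'s input. Its entries below these candidates are independent. Superadditivity of information gives
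$$I(\xi^j_{\ge W_2};m\mid U,W_2)\le k/M .$$
The other agent's entries below $W_2$ are uniform and independent of all these variables. By Pinsker's inequality, the joint law of $(U,W_2,m)$ and the subtree at $W_2$ is within $\sqrt{k/M}$ in TV of the law in which that subtree is uniform and independent of $(U,W_2,m)$.

Given an instance of depth $T-2$, the agents sample $(U,W_2,m)$ publicly and place the instance at $W_2$. Each then samples the rest of its input privately from the appropriate conditional law. This is possible by the rectangle property. They run the remaining $R-1$ rounds, losing at most $\sqrt{k/M}$ in success probability. ∎

**Proof of Lemma 2.** Each agent knows its own entries. Hence $a_t=a_{t-1}$ for odd $t$, and $b_t=b_{t-1}$ for even $t$. If $\max_t|a_t-b_t|\le\eta$, it follows that $a_t\ge a_{t-1}-2\eta$ for every $t$. In particular, $a_t>a_{t-1}/2$ whenever $a_{t-1}>4\eta$.

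Starting at the root, repeatedly move to the child that has more than half of the current node's $\nu_1$-mass. Let $w^*$ be the first node reached with $\nu_1(w^*)\le4\eta$, if there is one. It is determined by $\mathcal V_1$, so the true path visits it with probability at most $4\eta$.

If $\max_t|a_t-b_t|\le\eta$ and $a_T\le4\eta$, the true path does visit $w^*$. Markov's inequality bounds $\Pr[a_T>4\eta]$ and completes the proof. ∎

**Proof of Lemma 3.** Condition on the transcript. Let $\alpha(w)$ be the conditional probability that agent 1's entries along the route to $w$ match $w$. Define $\beta(w)$ likewise for agent 2. By the rectangle property, $a_t=\beta(W_t)$ and $b_t=\alpha(W_t)$.

Let $\mathcal W$ be the set of minimal nodes with $\min(\alpha,\beta)<0.53$. For $w\in\mathcal W$, let $E^j_w$ be the event that agent $j$'s entries match $w$ and that $\nu_j(Z_t=w_t)>1/2$ for all $t\le|w|$. Let $p^j_w$ be its conditional probability.

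Two distinct nodes of $\mathcal W$ differ at some level that both reach. So for fixed $j$, the events $E_w^j$ are disjoint. Also, $E^1_w$ and $E^2_w$ are independent, and $p^1_wp^2_w\le\alpha(w)\beta(w)<0.53$.

If the path is tracked and $a_T<0.53$, then $E^1_w\cap E^2_w$ holds at the node where the path meets $\mathcal W$. By Cauchy–Schwarz, this has probability at most
$$\sum_wp^1_wp^2_w\le\sqrt{0.53}\sum_w\sqrt{p^1_wp^2_w}\le\sqrt{0.53}<0.73 .$$
Finally, $\Pr[a_T\ge0.53]\le2\,\mathbb E\,a_T$. ∎

### A.3 Round Bounds

**Proof of Theorem 2.** Put
$$\rho=100\varepsilon,\qquad T=\Big\lfloor\frac{\ln n}{4\rho^2}\Big\rfloor,\qquad M=4^{\lceil n^{1/4}\rceil}.$$
Give each non-root node $w$ an independent uniform function $\chi_w:[n]\to\{\pm1\}$. Write $w\preceq z$ if $w$ is a nonempty prefix of $z$. Given the histories, with leaf $z$, draw $s$ with probability proportional to
$$L_z(s)=\prod_{w\preceq z}(1+\rho\chi_w(s)).$$
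Define
$$e(z)=\max_w\big|\mathbb E[\chi_w(s)\mid z]-\rho\mathbf 1\{w\preceq z\}\big|\le2 .$$

Fix $z$ and average over the functions $\chi_w$. The values $L_z(s)$, for $s\in[n]$, are independent. They have mean $1$ and second moment $V=(1+\rho^2)^T\le n^{1/4}$. So their average is at least $1/2$, except with probability $4V/n$. Put
$$Q_w=\frac1n\sum_sL_z(s)\big(\chi_w(s)-\rho\mathbf 1\{w\preceq z\}\big).$$

For the $T$ nodes $w\preceq z$, the summands have mean zero and $\mathbb EQ_w^2\le4V/n$. Each other $Q_w$ is a Rademacher sum given $L_z$, and there are at most $2M^T$ of them. The sub-Gaussian maximal inequality [15] gives
$$\mathbb E\max_w|Q_w|=O\big(\sqrt{TV\ln M/n}\big).$$
Since $\varepsilon\ge n^{-1/10}$, we have $T\le n^{1/5}\ln n$. Therefore
$$\mathbb E\,e(z)=O(n^{-3/20}\sqrt{\ln n})=o(\varepsilon),$$
where $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $n\ge\varepsilon^{-10}$. Fix functions $\chi_w$ with $\mathbb E\,e(W_T)=o(\varepsilon)$.

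With probability $1-o(1)$, both agents have $\mathbb E[e(W_T)\mid\mathcal V_j]\le\varepsilon/4$. The state is independent of the views given the leaf. So on this event, for every $w$,
$$\big|\mathbb E[\chi_w(s)\mid\mathcal V_j]-\rho\,\nu_j(w)\big|\le\varepsilon/4 .$$
If the beliefs are also within TV distance $\varepsilon$, then $\max_t|a_t-b_t|\le2.5\varepsilon/\rho=1/40$.

By Lemma 2, agreement has probability at most $0.1+10\,\mathbb E\,a_T+o(1)$. The length is at most $\sqrt M$. If $2R+2\le T$, Lemma 1 therefore gives $\mathbb E\,a_T=o(1)$, and agreement has probability below $1/2$. Hence $R>T/2-1$. ∎

From now on, $\gamma=10^{-3}$.

**Proof of Theorem 3.** Put $M=10^6kd^2$. Let
$$T=\Big\lfloor\min\Big\{\frac{\gamma^2}{8\varepsilon^2},\ \frac{d}{C\ln M}\Big\}\Big\rfloor .$$
If $T<2$, the claim is trivial. Otherwise let $m=\lfloor d/T\rfloor$. For large $C$, Hoeffding's inequality and a union bound give vectors $g(1),\dots,g(M)\in\{\pm m^{-1/2}\}^m$ whose pairwise inner products are at most $\gamma^2$ in absolute value.

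Let the $t$-th block of $s$ be $(\mathbf 1+\sqrt m\,g(Z_t))/2$, and set any remaining coordinates to zero. On the agreement event, the two posterior means of $g(Z_t)$ differ by at most $2\varepsilon\sqrt{d/m}\le\gamma$. Taking the inner product with $g(z)$ gives
$$|\nu_1(Z_t=z)-\nu_2(Z_t=z)|\le\gamma+2\gamma^2\qquad\text{for all }t,z.$$

If $a_{t-1},b_{t-1}\ge0.53$, the owner of the entry at $W_{t-1}$ gives the true $Z_t$ probability at least $0.53$. The other agent then gives it more than $1/2$. So agreement implies that the path is tracked, and Lemma 3 yields $\mathbb E\,a_T\ge0.01$.

If $2R+2\le T$, Lemma 1 gives $\mathbb E\,a_T\le10^{-6}+10^{-3}$, a contradiction. ∎

### A.4 Bit Bound

We prove Theorem 4 in six steps. Put
$$T=\Big\lfloor\min\Big\{\frac{\gamma^6}{36\varepsilon^2},\sqrt{\frac{d}{C\ln d}}\Big\}\Big\rfloor,\qquad M=\lfloor e^{\gamma^4d/10}\rfloor,$$
$$\kappa=M^{-1/3},\qquad N=d^2,\qquad\theta=N^{-20}.$$
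We take $C$ large, and then choose $\varepsilon_0,d_0$ so that $T$ and $d$ exceed any fixed constants needed below. We may assume that the length satisfies $k\le N$, since otherwise the theorem holds. Pad all transcripts to $k$ bits, and let $\Pi_i$ be the first $i$ bits.

#### Step 1: The instance

Choose *codewords* $g_t(z)\in\{\pm d^{-1/2}\}^d$, for $t\in[T]$ and $z\in[M]$, with two properties.

- **(C1)** Any two of them have inner product at most $\gamma^2$ in absolute value.
- **(C2)** For each $t$ and each halfspace, the fraction of $z$ with $g_t(z)$ in the halfspace is within $\kappa$ of the corresponding fraction of $\{\pm d^{-1/2}\}^d$.

Independent uniform codewords have both properties with probability $1-o(1)$. Indeed, (C1) fails with probability at most $2(TM)^2e^{-\gamma^4d/2}$. For (C2), the VC inequality [12, 14] bounds the expected maximal discrepancy of $M$ independent samples over halfspaces by $O(\sqrt{d/M})$. Markov's inequality and a union bound over $t$ finish the argument.

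Let $J=\lceil2\sqrt T/\gamma^2\rceil$. Define a walk by
$$S_\varnothing=0,\qquad S_{wz}=S_w+P_w\,g_{|w|+1}(z),$$
where $P_w$ zeroes the coordinates in which $S_w$ has reached $\pm J/\sqrt d$. We say that the edge from $w$ to $wz$ *carries* the codeword $g_{|w|+1}(z)$. The state is
$$s=\tfrac12\big(\mathbf 1+\sqrt d\,S_{W_T}/J\big)\in[0,1]^d .$$
On the agreement event,
$$\big\|\mathbb E[S_{W_T}\mid\mathcal V_1]-\mathbb E[S_{W_T}\mid\mathcal V_2]\big\|\le2J\varepsilon\le\gamma. \tag{1}$$

Call $w$ *short* if $\|S_w\|^2\le2T$. At a short node, at most a $2T/J^2\le\gamma^4$ fraction of the coordinates is zeroed. So for every codeword $g$,
$$\|P_wg-g\|\le\gamma^2. \tag{2}$$

Let $w'$ be a uniform descendant of a fixed node $w$, at a fixed depth. For every unit vector $v$ and every $0<a\le\gamma$,
$$\Pr\big[|\langle S_{w'}-S_w,v\rangle|\ge a\big]\le6e^{-a^2d/(2T)},\qquad\big\|\mathbb E[S_{w'}-S_w]\big\|\le2T\kappa. \tag{3}$$

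To see this, put $\lambda=ad/T$. By (C2) and integration by parts on $[-1,1]$, the inner product of each step with $v$ has conditional mean at most $2\kappa$ in absolute value. Its conditional moment generating function at $\pm\lambda$ is at most
$$e^{\lambda^2/(2d)}+\kappa e^\lambda\le(1+1/T)\,e^{\lambda^2/(2d)},$$
because $T$ is large. Multiplying over the steps and applying Markov's inequality proves (3).

#### Step 2: Unlikely subtrees are almost uniform

Define $\alpha_i,\beta_i$ as in the proof of Lemma 3, but conditioning on $\Pi_i$. The path visits $w$ with conditional probability $\alpha_i(w)\beta_i(w)$.

Let $H_{i,t}$ consist of $\Pi_i$ and all entries at depths less than $t$. It determines $W_t$. Let $\Gamma^j_{i,t}$ be the TV distance from uniform of the law of $\xi^j_{\ge W_t}$ given $H_{i,t}$. We claim that
$$\mathbb E\big[\mathbf 1\{\alpha_i(W_t)\le\theta\}\,\Gamma^2_{i,t}\big]\le\sqrt{\theta k},\qquad\mathbb E\big[\mathbf 1\{\beta_i(W_t)\le\theta\}\,\Gamma^1_{i,t}\big]\le\sqrt{\theta k}. \tag{4}$$

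For the first bound, let $U$ be agent 2's entries at depths less than $t$. For $w$ of depth $t$, the law of $\xi^2_{\ge w}$ given $H_{i,t}$ equals its law given $(\Pi_i,U)$. Let $K_w$ be its relative entropy from uniform.

These subtrees are independent under the prior, so $\sum_w\mathbb EK_w\le k$. Also, $\Pr[W_t=w\mid\Pi_i,U]\le\alpha_i(w)$. Hence
$$\mathbb E\big[\mathbf 1\{\alpha_i(W_t)\le\theta\}K_{W_t}\big]\le\theta k .$$
Pinsker's and Jensen's inequalities give the first bound in (4). The second is symmetric.

Let $\mathcal L_{i,t}$ be the event that both $\alpha_i(W_t)$ and $\beta_i(W_t)$ are at most $\theta$. The two agents' entries are independent given $H_{i,t}$. So the whole subtree at $W_t$ is within TV distance $\Gamma^1_{i,t}+\Gamma^2_{i,t}$ of uniform. The expectation of this distance on $\mathcal L_{i,t}$ is at most $2\sqrt{\theta k}\le2N^{-9.5}$.

Define the *explored tree*
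$$X_i=\{w:\ \alpha_l(w)\beta_l(w)\ge\theta^2\text{ for some }l\le i\}.$$
It is determined by $\Pi_i$, is closed under prefixes, and increases with $i$. Moreover, $X_0=\{\varnothing\}$ and
$$|X_i|\le(k+1)(T+1)\theta^{-2}\le N^{43}.$$
For a leaf $z$, let $h_i(z)$ be the depth of its last prefix in $X_i$. Writing $h_i=h_i(W_T)$, we have
$$\Pr\big[\text{for some }i,\ h_i+3\le T\text{ and }\mathcal L_{i,h_i+3}\text{ fails}\big]\le N^{-7}. \tag{5}$$

Indeed, one of $\alpha_i,\beta_i$ is below $\theta$ at $W_{h_i+1}$. Suppose it is $\alpha_i$. Both are nonincreasing along the path. Failure therefore implies that, for the odd $t\in\{h_i+1,h_i+2\}$,
$$\alpha_i(W_t)\le\theta\quad\text{and}\quad\beta_i(W_{t+1})>\theta .$$
At most $1/\theta$ children of $W_t$ have $\beta_i>\theta$, and agent 2 owns the entry at $W_t$. By (4), the displayed event has probability at most $\sqrt{\theta k}+1/(\theta M)$ for fixed $i$ and odd $t$. The other case is symmetric, with $t$ even. A union bound over $i,t$ proves (5).

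#### Step 3: Few codewords can be imitated

Let $\mathcal K_i$ be the convex hull of the vectors $S_w$ with $w\in X_i$ short. It contains $0$. Let $D_i$ consist of the codewords $u$ that satisfy at least one of the following conditions:

- $u$ is carried by an edge of $X_i$;
- $|\langle u,A\rangle|\ge18\gamma$ for some $A\in\mathcal K_i-\mathcal K_i$ with $\|A\|\le11$.

These sets increase with $i$, and $D_0=\varnothing$. We claim that
$$|D_i|\le N^{C_1T}, \tag{6}$$
where $C_1$ depends only on $\gamma$.

Put $q=\lceil8T/\gamma^2\rceil$. Sampling $q$ terms from a convex combination shows that every point of $\mathcal K_i$ is within $\sqrt{2T/q}\le\gamma/2$ of an average of $q$ vectors $S_w$ with $w\in X_i$. So each $A$ above is within $\gamma$ of one of at most $|X_i|^{2q}$ vectors $A'$ with $\|A'\|\le12$.

Suppose that $m$ codewords satisfy $|\langle u,A'\rangle|\ge17\gamma$. Sum them with the signs of these inner products. By (C1),
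$$17\gamma m\le12\sqrt{m+m^2\gamma^2},$$
so $m\le\gamma^{-2}$. Therefore $|D_i|\le|X_i|+\gamma^{-2}|X_i|^{2q}$, which proves (6).

#### Step 4: The path is regular

For a leaf $z$, write $z_{\le t}$ for its prefix of length $\min(t,T)$. With $h=h_i(z)$, split $S_z$ into an explored part, five boundary steps, and a far part:
$$A_i(z)=S_{z_{\le h}},\qquad B_i(z)=S_{z_{\le h+5}}-S_{z_{\le h}},\qquad F_i(z)=S_z-S_{z_{\le h+5}} .$$
The *far edges* of $z$ at time $i$ are those after level $h+5$. Given the full transcript, call $z$ *regular* if the following hold.

- **(R1)** Every prefix of $z$ is short.
- **(R2)** For all $i\le k$ and all short $w\in X_i$, we have $|\langle F_i(z),S_w\rangle|\le\gamma$.
- **(R3)** For all $i<k$ and all $u\in D_{i+1}$, we have $|\langle F_i(z),u\rangle|\le\gamma$, and no far edge of $z$ at time $i$ carries $u$.

We claim that
$$\Pr[W_T\text{ is not regular}]\le N^{-6}. \tag{7}$$

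For (R1), apply (3) to one step from a short node $w$. The step has inner product at most $\gamma$ with $S_w$, except with probability $6e^{-\gamma^2d/(4T^2)}$. If this holds at every step, induction gives $\|S_{W_t}\|^2\le(1+2\gamma)t$.

For (R2) and (R3), fix $i,t$ and work on the event $\{h_i+3=t\}\cap\mathcal L_{i,t}$, which is determined by $H_{i,t}$. The set $X_i$ is determined by $\Pi_i$. The set $D_{i+1}$ is one of two sets determined by $\Pi_i$, one for each value of the next bit.

If the subtree at $W_t$ were uniform, then (3) and (6) would bound the probability of a violation for any of these sets by
$$6N^{43}e^{-\gamma^2d/(4T^2)}+2N^{C_1T}\big(6e^{-\gamma^2d/(2T)}+1/M\big).$$
Since $d\ge CT^2\ln d$, this is at most $N^{-10}$ for large $C$. By Step 2, using the true law of the subtree adds at most $2N^{-9.5}$. Summing over $i,t$ and adding (5) proves (7).

At the final time, we also need the far part to have a small posterior mean:
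$$\mathbb E\big\|\mathbb E[F_k(W_T)\mid\mathcal V_j]\big\|\le N^{-5},\qquad j=1,2. \tag{8}$$

Take $j=1$; the other case is symmetric. Fix $t\le T-2$ and put $\phi_t=S_{W_T}-S_{W_{t+2}}$, so that $\|\phi_t\|\le T$. Let $\psi_t$ be the average of $\phi_t$ over uniform entries of agent 2 in the subtree at $W_t$, with $W_t$ and agent 1's entries held fixed.

Suppose first that agent 1's entries in this subtree are uniform, and condition on those in its top two levels. Then $\psi_t$ is an average of $M$ independent vectors, one for each possible $W_{t+2}$. Each has norm at most $T$. By (3), each has a mean of norm at most $2T\kappa$. In this case,
$$\mathbb E\|\psi_t\|\le2T\kappa+T/\sqrt M\le3T\kappa .$$

Under the true law, agent 2's entries are independent of $\mathcal V_1$ given $H_{k,t}$. Therefore
$$\big\|\mathbb E[\phi_t\mid H_{k,t},\mathcal V_1]-\psi_t\big\|\le2T\,\Gamma^2_{k,t},\qquad\mathbb E\big[\|\psi_t\|\mid H_{k,t}\big]\le3T\kappa+T\,\Gamma^1_{k,t}.$$
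Now $F_k(W_T)=\sum_{t\le T-2}\mathbf 1\{h_k+3=t\}\,\phi_t$. Jensen's inequality, (4) and (5) bound the left side of (8) by
$$TN^{-7}+3T^2\big(\sqrt{\theta k}+\kappa\big)\le N^{-5}.$$

#### Step 5: Agreement implies tracking

By (7), (8) and Markov's inequality, with probability at least $1-4N^{-2}$ both agents satisfy
$$\nu_j(\text{irregular leaves})\le N^{-3},\qquad\Big\|\int F_k\,d\nu_j\Big\|\le N^{-3}. \tag{9}$$
Fix views for which (1) and (9) hold. The rest of this step is deterministic.

Let $\nu_j'$ be the restriction of $\nu_j$ to regular leaves, without renormalization. Let $\bar A_i,\bar B_i,\bar F_i$ be the integrals of $A_i,B_i,F_i$ against $\nu'_1-\nu'_2$. Their sum $\Delta$ does not depend on $i$. Dropping the irregular leaves changes each integral, and the sum, by at most $2TN^{-3}$. So
$$\|\Delta\|\le2\gamma,\qquad\|\bar F_k\|\le2\gamma .$$

We have $\|\bar B_i\|\le10$. By (R1), $\bar A_i\in\mathcal K_i-\mathcal K_i$. By (R2) and bilinearity, $|\langle\bar F_i,\bar A_i\rangle|\le4\gamma$. Hence
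$$\|\bar A_i\|^2=\langle\Delta-\bar B_i-\bar F_i,\bar A_i\rangle\le(10+2\gamma)\|\bar A_i\|+4\gamma .$$
It follows that $\|\bar A_i\|\le11$ at every time $i$.

Suppose that $a_{t-1},b_{t-1}\ge0.53$, and let $u=g_t(Z_t)$. If $u\in D_k$, choose the index $i<k$ with $u\in D_{i+1}\setminus D_i$. Otherwise choose $i=k$.

In both cases $u\notin D_i$, so $|\langle\bar A_i,u\rangle|<18\gamma$. Also $|\langle\bar F_i,u\rangle|\le2\gamma$. This follows from (R3) if $i<k$, and from the bound on $\|\bar F_k\|$ if $i=k$. Therefore
$$|\langle\bar B_i,u\rangle|\le22\gamma .$$

Let $\lambda_j$ be the $\nu'_j$-mass of the leaves for which a boundary edge at time $i$ carries $u$. By (C1) and (2), $\langle\bar B_i,u\rangle$ is within $20\gamma^2$ of $\lambda_1-\lambda_2$. So
$$|\lambda_1-\lambda_2|\le23\gamma .$$

Consider any regular leaf $z$ below $W_t$. Its $t$-th edge carries $u$, and it is a boundary edge at time $i$, for two reasons.

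- It is not an edge of $X_i$, because $u\notin D_i$.
- It is not a far edge. For $i<k$, this follows from (R3). For $i=k$, we have $\alpha_k(W_{t-1})\beta_k(W_{t-1})\ge0.53^2$, so $h_k(z)\ge t-1$.

Let agent $j$ own the entry at $W_{t-1}$, and let $j'$ be the other agent. Then $\nu_j(W_t)=\nu_j(W_{t-1})\ge0.53$, so $\lambda_j\ge0.53-N^{-3}$. Consequently,
$$\lambda_{j'}\ge0.53-24\gamma>1/2 .$$
Every leaf counted by $\lambda_{j'}$ has the true value of $Z_t$ as its $t$-th symbol. Both agents therefore give that value probability greater than $1/2$, and the path is tracked.

#### Step 6: Conclusion

A protocol reaching $(\varepsilon,1/4)$-agreement tracks the path with probability at least $3/4-4N^{-2}>0.74$. By Lemma 3, $\mathbb E\,a_T>1/200$. Lemma 1 then gives
$$k\ge\lfloor T/2\rfloor\log_2M-8=\Omega(dT),$$
which is the stated lower bound. If $d$ is at least a large constant times $\varepsilon^{-4}\log(1/\varepsilon)$, then $T=\Theta(\varepsilon^{-2})$, and Theorem 1 gives the matching upper bound. ∎

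### A.5 Sweeps and Scalar States

**Proof of Corollary 1.** Cut the ring into two arcs, each containing one informed agent. Let each of the two agents simulate its whole arc. A sweep crosses the cut twice, so $L$ sweeps give a two-agent protocol with at most $2L$ rounds. Each informed agent's actual view includes its history and is part of its view in the simulation. Theorem 2 applies. ∎

**Proof of Corollary 2.** Put $n=\lfloor\varepsilon^{-10/11}\rfloor$. Take the instance of Theorem 2 with accuracy $n^{-1/10}$, and place its states at $1/n,2/n,\dots,1$. Two laws on these points at Wasserstein-1 distance at most $\varepsilon$ have TV distance at most $n\varepsilon\le n^{-1/10}$. A length polynomial in $1/\varepsilon$ is at most $2^{n^{1/4}}$ for small $\varepsilon$. Theorem 2 therefore requires $\Omega(n^{1/5})=\Omega(\varepsilon^{-2/11})$ rounds. ∎
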